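# How Rough Must a Degenerate Alternative Be? An Integral Test for the Maximum Mean Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual estimator of the squared Maximum Mean Discrepancy (MMD) can be degenerate although the MMD is positive. Its error then has order $1/n$, and the signal-to-noise ratio used to select kernels is infinite. When the supports are disjoint, the known condition excluding this requires an analytic kernel. We ask how much regularity is needed if it may be shared between the kernel and the data, and give an exact answer for translation-invariant kernels on $\mathbb R^d$.

Suppose that a shift of length $t$ moves the feature map by $O(\varphi(t))$, and moves the distributions by $O(\tau(t))$ in total variation. For power-like $\varphi$ and $\tau$, these bounds are compatible with a degenerate alternative if and only if $\int_0^1 t\,\varphi(t)^{-2}\tau(t)^{-2}\,dt<\infty$. For Hölder bounds, this says that the two exponents sum to less than one. At the ends of the scale, a $C^2$ kernel excludes degeneracy for all densities, and densities of bounded variation exclude it for all translation-invariant kernels. We also classify the Matérn, powered exponential and distance kernels that admit degenerate densities, and show that one of the two variance components can vanish even when everything is smooth.

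## 1 Introduction

A two-sample test uses $n_X$ draws from $P$ and $n_Y$ draws from $Q$ to decide whether $P=Q$. Kernel tests do this by estimating the squared MMD (Gretton et al., 2012). Much of the surrounding methodology assumes that under the alternative this estimate is asymptotically normal with positive variance. Kernels are trained by maximizing the ratio of the squared MMD to the asymptotic standard deviation (Sutherland et al., 2017; Liu et al., 2020), and normal-approximation equivalence tests divide by the same quantity (Liu and Gandy, 2026).

Wei et al. (2026), in their study of unequal sample sizes, showed that the assumption can fail. They exhibited two discrete distributions with positive MMD and zero leading variance. We call such a pair a *degenerate alternative*. For bounded continuous kernels, they proved that there are none with intersecting supports. For bounded real-analytic kernels, they proved that there are none whose supports have positive Lebesgue measure. They left the non-analytic case with disjoint supports open.

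Their example has a kernel with a corner and distributions with atoms, while their theorem demands a great deal of the kernel and little of the data. This suggests a quantitative question. *Can smoothness of the data make up for roughness of the kernel, and at what exchange rate?*

We find the exact rate for translation-invariant kernels. If the feature map is $\alpha$-Hölder and the densities are $\beta$-Hölder in $L^1$, then degenerate alternatives can occur precisely when $\alpha+\beta<1$. Our main result, Theorem 3.5, refines this to a necessary and sufficient integral test, which is the same in every dimension. In particular, when $P$ and $Q$ have densities, two derivatives of the kernel can replace analyticity.

The closest results outside the testing literature concern minimum-energy measures, whose potentials are constant on their supports (Björck, 1956; Pronzato and Zhigljavsky, 2020). For analytic kernels, such measures are known to have small supports in several settings (Chakrabarty and Samorodnitsky, 2018; Bilyk et al., 2021). For convex kernels on an interval, Gatheral et al. (2012) showed that a finite slope at the origin forces atoms at the endpoints. Those results use analyticity or a shape constraint. Our criterion uses only moduli of continuity, allows arbitrary supports, and does not assume that the measures minimize anything. We know of no earlier trade-off of this kind.

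## 2 Preliminaries

### 2.1 Degenerate alternatives

Let $k$ be a continuous kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H$. All distributions are assumed to satisfy $\mathbb E\,k(X,X)<\infty$. With $\mu_P=\mathbb E_{X\sim P}\,k(X,\cdot)$, define
$$
\Delta=\mu_P-\mu_Q,\qquad \mathrm{MMD}=\|\Delta\|_{\mathcal H},\qquad \zeta_X=\operatorname{Var}_{X\sim P}\Delta(X),\qquad \zeta_Y=\operatorname{Var}_{Y\sim Q}\Delta(Y).
$$
The usual unbiased estimator of $\mathrm{MMD}^2$ has variance
$$
\frac{4\zeta_X}{n_X}+\frac{4\zeta_Y}{n_Y}+O\bigl(\min(n_X,n_Y)^{-2}\bigr). \tag{1}
$$
See Wei et al. (2026), and Zhong et al. (2026) for a corrected form of the lower-order terms.

**Definition 2.1.** The pair $(P,Q)$ is a *degenerate alternative* for $k$ if $\mathrm{MMD}>0$ and $\zeta_X=\zeta_Y=0$.

Write $c_P=\mathbb E_P\Delta$ and $c_Q=\mathbb E_Q\Delta$, so that $c_P-c_Q=\mathrm{MMD}^2$. Since $\Delta$ is continuous, $\zeta_X=\zeta_Y=0$ means that $\Delta=c_P$ on $\operatorname{supp}P$ and $\Delta=c_Q$ on $\operatorname{supp}Q$.

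Without restrictions on the distributions, such pairs are plentiful. The next statement is the classical optimality condition for a condenser. It also underlies the geometric view of hard-margin support vector machines (Bennett and Bredensteiner, 2000).

**Proposition 2.2.** Let $k$ be characteristic, meaning that $P\mapsto\mu_P$ is injective, and let $A,B$ be disjoint nonempty compact sets. Some pair minimizes the MMD among distributions $P$ on $A$ and $Q$ on $B$. This pair is a degenerate alternative, with $\Delta\ge c_P$ on $A$ and $\Delta\le c_Q$ on $B$.

*Proof.* A minimizer exists by weak compactness, and its MMD is positive. Replace $P$ by $(1-t)P+t\delta_x$ with $x\in A$. The derivative of $\mathrm{MMD}^2$ at $t=0$ is $2(\Delta(x)-c_P)$, which must be nonnegative. As $c_P$ is the mean of $\Delta$ under $P$, equality holds $P$-almost surely. The argument for $Q$ is symmetric. ∎

### 2.2 Translation-invariant kernels

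**Setting 1.** There is a symmetric Borel measure $\Lambda$ on $\mathbb R^d\setminus\{0\}$, with $\int\min(1,|\omega|^2)\,d\Lambda<\infty$, such that for all $x,h$,
$$
\|k(x+h,\cdot)-k(x,\cdot)\|_{\mathcal H}^2=\rho(h)^2:=\int(2-2\cos\omega\cdot h)\,d\Lambda(\omega).
$$

By Bochner's theorem, this covers every continuous *stationary* kernel $k(x,y)=\kappa(x-y)$. It also covers the distance kernels $|x|^a+|y|^a-|x-y|^a$ with $0<a<2$, which give the energy distances (Sejdinovic et al., 2013). A stationary kernel is characteristic if its spectral measure has full support (Sriperumbudur et al., 2010, Theorem 9).

We use the convention $\hat g(\omega)=\int e^{i\omega\cdot x}g(x)\,dx$, and put $\psi=\hat P-\hat Q$. By polarization, the map $k(x,\cdot)-k(0,\cdot)\mapsto e^{i\omega\cdot x}-1$ extends to an isometry of the closed span into $L^2(\Lambda)$. It sends $\Delta$ to $\psi$, so
$$
\mathrm{MMD}^2=\int|\psi|^2\,d\Lambda,\qquad \Delta(x)-\Delta(y)=\int\bigl(e^{i\omega\cdot x}-e^{i\omega\cdot y}\bigr)\overline{\psi(\omega)}\,d\Lambda. \tag{2}
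$$

The function $\rho$ measures the roughness of the kernel. For the data, let $P_h$ be the law of $X+h$ when $X\sim P$, and define
$$
T(h)=\mathrm{TV}(P,P_h)+\mathrm{TV}(Q,Q_h),\qquad \mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|.
$$
If $P$ and $Q$ have Lebesgue densities, then $T(h)\to0$ as $h\to0$. If the densities have bounded variation, then $T(h)=O(|h|)$.

## 3 Degeneracy and roughness

### 3.1 A lower bound on the variance

Define
$$
\mathcal E(h)=\int(2-2\cos\omega\cdot h)\,|\psi(\omega)|^2\,d\Lambda(\omega).
$$
We will see that this is the integral of a second difference of $\Delta$ against $P-Q$. If $\Delta$ is constant on each support, only the mass that a shift moves off the support can contribute.

**Lemma 3.1.** In Setting 1, for every $h\in\mathbb R^d$,
$$
\mathcal E(h)\le4\bigl(\sqrt{\zeta_X}+\sqrt{\zeta_Y}\bigr)+2T(h)\int(2-2\cos\omega\cdot h)\,|\psi|\,d\Lambda. \tag{3}
$$
The last integral is at most $\rho(h)\sqrt{\mathcal E(h)}$.

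*Proof.* Let $D_hu(x)=2u(x)-u(x+h)-u(x-h)$. By (2),
$$
D_h\Delta(x)=\int(2-2\cos\omega\cdot h)\,e^{i\omega\cdot x}\,\overline{\psi(\omega)}\,d\Lambda.
$$
Hence $\int D_h\Delta\,d(P-Q)=\mathcal E(h)$, and $\|D_h\Delta\|_\infty$ is at most the integral in (3).

Let $P^*$ be the largest measure dominated by each of $P$, $P_h$ and $P_{-h}$. Then $P-P^*$ has mass at most $2\,\mathrm{TV}(P,P_h)$. Put $u=\Delta-c_P$. Each of $|u(x)|$, $|u(x+h)|$ and $|u(x-h)|$ has $P^*$-integral at most $\mathbb E_P|u|\le\sqrt{\zeta_X}$. Since $D_h\Delta=D_hu$,
$$
\int|D_h\Delta|\,dP\le4\sqrt{\zeta_X}+2\,\mathrm{TV}(P,P_h)\,\|D_h\Delta\|_\infty.
$$
Adding the same bound for $Q$ gives (3). The final claim is the Cauchy–Schwarz inequality. ∎

This gives an explicit bound on the signal-to-noise ratio.

**Theorem 3.2.** In Setting 1, suppose that $\mathrm{MMD}>0$. There is a $z\in\mathbb R^d$ with $\mathcal E(z)\ge\mathrm{MMD}^2$. For any such $z$, and any positive integer $\ell$ with $4\ell\,\rho(z/\ell)\,T(z/\ell)\le\mathrm{MMD}$,
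$$
\mathrm{MMD}^2\le8\ell^2\bigl(\sqrt{\zeta_X}+\sqrt{\zeta_Y}\bigr).
$$

*Proof.* The mean of $\mathcal E(z)$ over $z\sim\mathcal N(0,s^2I)$ tends to $2\,\mathrm{MMD}^2$ as $s\to\infty$, so $z$ exists. Put $h=z/\ell$. The inequality $|1-e^{i\ell\theta}|\le\ell\,|1-e^{i\theta}|$ gives
$$
\sqrt{\mathcal E(h)}\ge\mathrm{MMD}/\ell\ge4\rho(h)T(h).
$$
The last term of (3) is therefore at most $\mathcal E(h)/2$. Hence $\mathrm{MMD}^2/\ell^2\le\mathcal E(h)\le8(\sqrt{\zeta_X}+\sqrt{\zeta_Y})$. ∎

**Corollary 3.3.** In Setting 1, $(P,Q)$ is not a degenerate alternative if $\rho(h)T(h)=o(|h|)$ as $h\to0$. This holds in each of the following cases:

1. $k(x,y)=\kappa(x-y)$ with $\kappa\in C^2$, and $P,Q$ have densities.
2. $k$ is any kernel in Setting 1, and $P,Q$ have densities of bounded variation.

*Proof.* Theorem 3.2 applies with any sufficiently large $\ell$. In the first case, $\rho(h)=O(|h|)$ and $T(h)=o(1)$. In the second, $\rho(h)=o(1)$ and $T(h)=O(|h|)$. ∎

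Translation invariance is needed here. If $g$ is smooth, equal to one on $\operatorname{supp}P$ and zero on $\operatorname{supp}Q$, then the pair is degenerate for the smooth kernel $g(x)g(y)$.

### 3.2 The integral test

Corollary 3.3 uses one scale at a time. The exact criterion combines all scales.

**Definition 3.4.** A function $\varphi:(0,1]\to(0,\infty)$ is a *gauge* if, for some $\epsilon>0$, the function $\varphi(t)/t^{\epsilon}$ is nondecreasing and $\varphi(t)/t^{1-\epsilon}$ is nonincreasing.

For example, $t^\alpha\log^b(A/t)$ is a gauge when $0<\alpha<1$, $b\in\mathbb R$ and $A$ is large enough.

**Theorem 3.5.** Let $d\ge1$, let $\varphi$ and $\tau$ be gauges, and put
$$
I=\int_0^1\frac{t\,dt}{\varphi(t)^2\,\tau(t)^2}.
$$
Consider the conditions
$$
\rho(h)=O(\varphi(|h|)),\qquad T(h)=O(\tau(|h|))\qquad\text{as }h\to0. \tag{4}
$$

1. If $I=\infty$, no kernel in Setting 1 has a degenerate alternative for which (4) holds.
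2. If $I<\infty$, some bounded, stationary, characteristic kernel on $\mathbb R^d$ has a degenerate alternative with compactly supported densities for which (4) holds.

Thus for $\varphi(t)=t^\alpha$ and $\tau(t)=t^\beta$, with $\alpha,\beta\in(0,1)$, degenerate alternatives can occur exactly when $\alpha+\beta<1$. On the critical line, if $\varphi(t)\tau(t)$ is comparable to $t\log^b(e/t)$, they can occur exactly when $b>1/2$.

The first part is proved in Appendix A. We turn (3) into a differential inequality for a truncated spectral moment $N$, and use the integrability of $N'/N^2$. This last step is familiar from criteria for parabolicity of manifolds (see Grigor'yan, 1999).

The second part is proved in Appendix B. We start from a smooth function $\chi$ whose convolution with the difference of the densities is constant on each support. This function is not positive definite. We add to it a cosine series whose frequencies are the zeros of $\psi$, which leaves the convolution unchanged. When $I<\infty$, a series with the required modulus makes the sum positive definite on an interval. Krein's extension theorem then supplies a kernel on the whole line.

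## 4 Particular kernels and unequal sample sizes

### 4.1 The standard radial families

The kernel in Theorem 3.5(2) is built to suit the densities. A given kernel may exclude degeneracy for reasons that its modulus does not capture. Consider the following three families, at any lengthscale:

- the powered exponential kernels $\exp(-|x-y|^a)$, with $0<a\le2$;
- the Matérn kernels of smoothness $a/2$, with $a>0$;
- the distance kernels of exponent $a$, with $0<a<2$.

**Theorem 4.1.** A kernel in one of these families has a degenerate alternative in which both distributions have Lebesgue densities if and only if $d=1$ and $a<1$.

The proof is in Appendix C. In particular, for the Laplace kernel and the usual energy distance, any two distinct densities have $\zeta_X+\zeta_Y>0$, in every dimension.

### 4.2 One-sided degeneracy

When $n_X$ and $n_Y$ are proportional, $\zeta_X+\zeta_Y>0$ makes the variance (1) of exact order $1/n_X$. When $n_Y/n_X\to\infty$, that conclusion requires $\zeta_X>0$. In their analytic setting, Wei et al. (2026) proved that $\zeta_X$ and $\zeta_Y$ vanish together, and they asked when this holds more generally. For this property, infinite differentiability cannot replace analyticity.

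**Proposition 4.2.** In every dimension, there are a $C^\infty$ stationary characteristic kernel and two compactly supported $C^\infty$ densities with $\zeta_X=0<\zeta_Y$.

The construction is in Appendix D. For this pair, taking $n_Y=n_X^2$ in (1) gives variance $O(n_X^{-2})$. Surplus observations from $Q$ therefore improve the rate of estimation from $n_X^{-1/2}$ to $n_X^{-1}$.

## 5 Conclusion

For translation-invariant kernels, the possibility of a degenerate alternative is governed by the product of two moduli of continuity, one for the feature map and one for the data. Theorem 3.5 gives the exact boundary for all gauges. For the common radial kernels, the existence of densities is already enough, except for the roughest kernels on the line.

Two questions remain. For moduli too close to $t$ or to a constant to be gauges, we have the sufficient condition of Corollary 3.3 but no exact test. Also, the densities built for Theorem 3.5 are unbounded at an edge of their supports. We do not know whether two bounded densities can form a degenerate alternative for a characteristic stationary kernel.

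## Appendix A. Proof of the divergent case (Theorem 3.5, part 1)

In the appendices, $\langle z\rangle=\max(1,|z|)$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that may depend on the fixed kernel, distributions and gauges. We take one $\epsilon$ that works for both gauges in Definition 3.4.

Suppose that $(P,Q)$ is a degenerate alternative satisfying (4). We show that $I<\infty$. After enlarging the constants, (4) holds for all $0<|h|\le1$.

The measure $m=|\psi|^2\Lambda$ is finite and nonzero. Choose a unit vector $v$ with $m(\omega\cdot v\ne0)>0$, and write $s=|\omega\cdot v|$. Define
$$
M(u)=m(s>u),\qquad L(u)=\Lambda(s>u),\qquad N(\lambda)=\int\min(s,\lambda)^2\,dm=\int_0^\lambda2uM(u)\,du.
$$
On $(0,\infty)$, the function $N$ is positive, nondecreasing and locally Lipschitz.

**Averaging over shifts.** For $\lambda\ge1$, the quantity
$$
\lambda\int_0^{1/\lambda}(2-2\cos ts)\,dt=2-2\,\frac{\sin(s/\lambda)}{s/\lambda}
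$$
lies between two absolute positive multiples of $\min(s/\lambda,1)^2$. Averaging $\rho(tv)^2$ over $t\in(0,1/\lambda)$ therefore gives $\int\min(s/\lambda,1)^2\,d\Lambda\lesssim\varphi(1/\lambda)^2$. In particular,
$$
L(\lambda)\lesssim\varphi(1/\lambda)^2\quad(\lambda\ge1),\qquad \int_0^12uL(u)\,du<\infty. \tag{5}
$$
Average (3) in the same way, using $\zeta_X=\zeta_Y=0$ and the monotonicity of $\tau$. This gives
$$
\begin{aligned}
N(\lambda)&\lesssim\tau(1/\lambda)\int\min(s,\lambda)^2\,|\psi|\,d\Lambda
=\tau(1/\lambda)\int_0^\lambda2u\int_{s>u}|\psi|\,d\Lambda\,du\\
&\le\tau(1/\lambda)\int_0^\lambda2u\sqrt{M(u)L(u)}\,du.
\end{aligned} \tag{6}
$$

**A differential inequality.** For $1\le u\le\lambda$, the gauge property gives $\varphi(1/u)\le(\lambda/u)^{1-\epsilon}\varphi(1/\lambda)$. By (5),
$$
\int_0^\lambda2uL(u)\langle u\rangle^{-\epsilon}\,du
\lesssim1+\lambda^{2-2\epsilon}\varphi(1/\lambda)^2\int_1^\lambda u^{\epsilon-1}\,du
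\lesssim\lambda^{2-\epsilon}\varphi(1/\lambda)^2.
$$
The constant term was absorbed using $\varphi(1/\lambda)\ge\varphi(1)\lambda^{\epsilon-1}$. Applying Cauchy–Schwarz in (6) with weights $\langle u\rangle^{\pm\epsilon}$ now gives
$$
N(\lambda)^2\lesssim\lambda^{2-\epsilon}\,\varphi(1/\lambda)^2\,\tau(1/\lambda)^2\int_0^\lambda\langle u\rangle^{\epsilon}N'(u)\,du.
$$
Since $N(\lambda)\ge N(\langle u\rangle)$ for $u\le\lambda$, it follows that
$$
\frac1{\lambda^3\varphi(1/\lambda)^2\tau(1/\lambda)^2}\lesssim\lambda^{-1-\epsilon}\int_0^\lambda\langle u\rangle^{\epsilon}\,\frac{N'(u)}{N(\langle u\rangle)^2}\,du.
$$

**Integration.** Integrate over $\lambda\in[1,\infty)$. The left side becomes $I$ under the substitution $t=1/\lambda$. On the right, use Tonelli's theorem and $\int_{\langle u\rangle}^\infty\lambda^{-1-\epsilon}d\lambda=\langle u\rangle^{-\epsilon}/\epsilon$. We obtain
$$
I\lesssim\int_0^1\frac{N'(u)}{N(1)^2}\,du+\int_1^\infty\frac{N'(u)}{N(u)^2}\,du\le\frac2{N(1)}<\infty.\qquad∎
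$$

## Appendix B. Proof of the convergent case (Theorem 3.5, part 2)

Assume that $I<\infty$. We work on $\mathbb R$ until the last step. We use standard facts about entire functions (Levin, 1996) and the following extension theorem.

**Theorem B.1** (Krein, 1940). Let $v$ be continuous on $(-2,2)$, and suppose that
$$
\iint v(x-y)\,g(x)\,\overline{g(y)}\,dx\,dy\ge0
$$
for all complex-valued $g\in C_c^\infty(-1,1)$. Then $v$ extends to a continuous positive definite function on $\mathbb R$.

If $v$ is real, the real part of the extension is a real, even, positive definite extension.

### B.1 The densities

Let $\nu(dt)=c_0\,\tau(t)\,t^{-2}\,dt$ on $(0,1/2]$, with $c_0$ chosen so that $\int t\,\nu(dt)=1$. This is possible because $\tau(t)\lesssim t^\epsilon$. Define $w(u)=\nu((u,1/2])$ for $u>0$, and $w(u)=0$ for $u\le0$. Then $w$ is a probability density on $(0,1/2]$, and it is nonincreasing there.

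Since $\tau(t)\le(t/u)^{1-\epsilon}\tau(u)$ for $t\ge u$, we have $w(u)\lesssim\tau(u)/u$. The total variation distance between $w$ and its shift by $h\in(0,1]$ is therefore
$$
\int_0^hw(u)\,du\lesssim\int_0^h\frac{\tau(u)}u\,du\le\frac{\tau(h)}\epsilon. \tag{7}
$$

Put
$$
p(x)=w(1-x),\qquad q(x)=p(-x),\qquad f_\pm=\tfrac12(p\pm q).
$$
The supports of $p$ and $q$ are $[1/2,1]$ and $[-1,-1/2]$. In B.2–B.4, $f$ denotes either $f_+$ or $f_-$, and $F=\hat f$. The function $F$ is entire and is even or odd. Since $\|f\|_1=1$ and $f$ is supported in $[-1,1]$, we have $|F|\le1$ and $|F'|\le1$ on $\mathbb R$. Let $Z$ be the zero set of $F$. It is symmetric about the origin.

### B.2 The zeros

That sine and cosine transforms of increasing densities have real zeros goes back to Pólya (1918). We need a quantitative version.

**Lemma B.2.** For all $z\in\mathbb C$,
$$
|F(z)|\gtrsim\frac{e^{|\operatorname{Im}z|}\min(1,|\operatorname{Im}z|)}{\langle z\rangle}. \tag{8}
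$$
Every $\xi\in Z$ is real and satisfies $|F'(\xi)|\gtrsim\tau(1/\langle\xi\rangle)$. For $R\ge1$, the number of zeros in $[-R,R]$ is $O(R)$.

*Proof.* Let $\Psi=\hat p$, so that $F(z)=\frac12(\Psi(z)\pm\Psi(-z))$. By Fubini's theorem,
$$
\Psi(z)=\frac{e^{iz}}{iz}\,V(z),\qquad V(z)=\int(1-e^{-izt})\,\nu(dt).
$$
Let $z=x-iy$ with $y\ge0$. Then
$$
\operatorname{Re}V(z)=\int(1-e^{-yt}\cos xt)\,\nu(dt),
$$
which is positive unless $z=0$. As $\Psi(0)=1$, the function $\Psi$ has no zeros in the closed lower half-plane.

The last integrand is nonnegative, and the density of $\nu$ is bounded below on $(0,1/2]$. Also $|\int_0^{1/2}e^{-izt}dt|\le2/|z|$. Hence $\operatorname{Re}V(z)\gtrsim1$ for $|z|\ge8$. Using compactness for $|z|\le8$, we get
$$
|\Psi(z)|\gtrsim e^y/\langle z\rangle. \tag{9}
$$

Set $\Theta(z)=\Psi(-z)/\Psi(z)$. Since $p$ is supported in $[0,1]$, we have $|\Psi(-z)|\le1$ in the lower half-plane. Thus $e^{iz}\Theta(z)$ is analytic there, is $O(\langle z\rangle)$ by (9), and has modulus one on $\mathbb R$. The Phragmén–Lindelöf principle gives
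$$
|\Theta(x-iy)|\le e^{-y}. \tag{10}
$$
Now $F=\frac12\Psi\,(1\pm\Theta)$, so (9) and (10) prove (8) in the lower half-plane. Parity gives it in the upper half-plane. In particular, all zeros are real.

For real $\xi$, we have $|\Theta(\xi)|=1$, and (10) forces $|\Theta'(\xi)|\ge1$. At a zero of $F$, therefore,
$$
|F'(\xi)|=\tfrac12|\Psi(\xi)|\,|\Theta'(\xi)|\ge\tfrac12|\Psi(\xi)|.
$$
For $|\xi|\le1$, this is bounded below by (9). For $|\xi|>1$,
$$
|\Psi(\xi)|\ge\frac{\operatorname{Re}V(\xi)}{|\xi|}\ge\frac{1-\cos(1/4)}{|\xi|}\;\nu\Bigl(\Bigl[\frac1{4|\xi|},\frac1{2|\xi|}\Bigr]\Bigr)\gtrsim\tau(1/|\xi|).
$$
Finally, $|F(z)|\le e^{|z|}$, so Jensen's formula gives the count of zeros. ∎

### B.3 A sampling inequality

For $\xi\in Z$ and $g\in C_c^\infty(-1,1)$, define
$$
a_\xi=\frac{\varphi(1/\langle\xi\rangle)^2}{\langle\xi\rangle},\qquad
\kappa_0(x)=\sum_{\xi\in Z}a_\xi e^{i\xi x},\qquad
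S(g)^2=\sum_{\xi\in Z}a_\xi|\hat g(\xi)|^2.
$$
There are $O(2^j)$ zeros with $2^j\le\langle\xi\rangle<2^{j+1}$. Hence $\sum a_\xi\lesssim\sum_{j\ge0}\varphi(2^{-j})^2<\infty$, and $\kappa_0$ is continuous, real and even. Termwise integration gives
$$
\kappa_0*f=0,\qquad \iint\kappa_0(x-y)\,g(x)\,\overline{g(y)}\,dx\,dy=S(g)^2. \tag{11}
$$
For $0<h\le1$, the two gauge inequalities give
$$
\kappa_0(0)-\kappa_0(h)\lesssim\sum_{j\ge0}\varphi(2^{-j})^2\min(1,4^jh^2)
\le\varphi(h)^2\sum_{j\ge0}\min\Bigl(2^jh,\frac1{2^jh}\Bigr)^{2\epsilon}\lesssim\varphi(h)^2. \tag{12}
$$

The hypothesis $I<\infty$ enters only through the next estimate. A gauge changes by at most a factor of two on a dyadic interval, so Lemma B.2 gives
$$
K^2:=\sum_{\xi\in Z}\frac1{a_\xi\langle\xi\rangle^4|F'(\xi)|^2}
\lesssim\sum_{j\ge0}\frac{4^{-j}}{\varphi(2^{-j})^2\,\tau(2^{-j})^2}\lesssim I<\infty. \tag{13}
$$
Sums of this type also appear in the theory of indeterminate moment problems (Hamburger, 1944).

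**Lemma B.3.** For every $g\in C_c^\infty(-1,1)$, there is a $t\in\mathbb C$ such that
$$
|\hat g(\omega)-tF(\omega)|\le2K\langle\omega\rangle^2S(g)\qquad\text{for all }\omega\in\mathbb R.
$$

*Proof.* Let $c_\xi=\hat g(\xi)/F'(\xi)$. These numbers are absolutely summable, because $\hat g$ decays rapidly on $\mathbb R$ and $|F'(\xi)|\gtrsim1/\langle\xi\rangle$. The zeros of $F$ are simple, so
$$
R(z)=\frac{\hat g(z)}{F(z)}-\sum_{\xi\in Z}\frac{c_\xi}{z-\xi}
$$
is entire. We first show that it is constant.

Integration by parts gives $|\hat g(z)|\le C_g\,e^{|\operatorname{Im}z|}/\langle z\rangle$. By (8), there is then a constant $C$, depending on $g$, with
$$
|R(z)|\le C/\min(1,|\operatorname{Im}z|).
$$
Fix a real $x$. On the circle $|z-x|=2$, we have $|(z-x)^2-4|=4|\operatorname{Im}z|$. The function $((z-x)^2-4)R(z)$ is thus bounded by $8C$ on the circle, and hence inside it. It follows that $|R(z)|\le8C/3$ for $|z-x|\le1$. So $R$ is bounded on $\mathbb C$, and it equals a constant $R_0$.

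For $|\xi|>1$, write
$$
\frac1{\omega-\xi}=-\frac1\xi+\frac{\omega}{\xi(\omega-\xi)}.
$$
With $t=R_0-\sum_{|\xi|>1}c_\xi/\xi$, we obtain, for real $\omega\notin Z$,
$$
\hat g(\omega)-tF(\omega)=\sum_{|\xi|\le1}c_\xi\frac{F(\omega)}{\omega-\xi}+\sum_{|\xi|>1}c_\xi\,\frac\omega\xi\,\frac{F(\omega)}{\omega-\xi}.
$$
Since $|F(\omega)|\le\min(1,|\omega-\xi|)$,
$$
\Bigl|\frac{F(\omega)}{\omega-\xi}\Bigr|\le\frac1{\langle\omega-\xi\rangle}\le\frac{2\langle\omega\rangle}{\langle\xi\rangle}.
$$
Therefore $|\hat g(\omega)-tF(\omega)|\le2\langle\omega\rangle^2\sum_\xi|c_\xi|\langle\xi\rangle^{-2}$. By Cauchy–Schwarz and (13), the sum is at most $KS(g)$. Continuity extends the bound to $\omega\in Z$. ∎

### B.4 The kernel on the line

Choose a real even $\chi\in C_c^\infty(-1,1)$ equal to one on $[-1/2,1/2]$. Two points of $\operatorname{supp}p$ are at distance at most $1/2$, and likewise for $q$. The two supports are at distance $1$ from each other. Hence
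$$
\chi*f_\pm=\tfrac12\ \text{ on }\operatorname{supp}p,\qquad \chi*f_\pm=\pm\tfrac12\ \text{ on }\operatorname{supp}q. \tag{14}
$$

Let $G(x)=e^{-x^2}$ and $v=\chi-G/4$. Write $v(x)=\int e^{i\omega x}W(\omega)\,d\omega$, where $W$ is a real even Schwartz function. For $g\in L^1$, define
$$
\mathcal B(g)=\iint v(x-y)\,g(x)\,\overline{g(y)}\,dx\,dy=\int|\hat g|^2\,W\,d\omega.
$$
By (14), $\int(\chi*f)f=1/2$. Since $|G|\le1$ and $\|f\|_1=1$, we get $\mathcal B(f)\ge1/4$.

For $g\in C_c^\infty(-1,1)$, write $\hat g=tF+r$ as in Lemma B.3 and expand $|\hat g|^2$. We have $|F|\le1$, $|r|\le2K\langle\omega\rangle^2S(g)$ and $\int\langle\omega\rangle^4|W|<\infty$. So there is a constant $C$, independent of $g$, such that
$$
\mathcal B(g)\ge\tfrac14|t|^2-C|t|\,S(g)-C\,S(g)^2\ge-(C^2+C)\,S(g)^2.
$$
Put $C_1=C^2+C$. By (11), the function $v+C_1\kappa_0$ satisfies the hypothesis of Theorem B.1. Take a real even positive definite extension of its restriction to $(-2,2)$, and add $G/4$. The result is a continuous positive definite function $\kappa$ on $\mathbb R$, whose spectral measure dominates a Gaussian density, and
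$$
\kappa=\chi+C_1\kappa_0\qquad\text{on }[-2,2].
$$
By (12), $\kappa(0)-\kappa(h)\lesssim\varphi(|h|)^2$ for $0<|h|\le1/2$. Because $f$ is supported in $[-1,1]$, (11) gives
$$
\kappa*f=\chi*f\qquad\text{on }[-1,1]. \tag{15}
$$
Denote by $\kappa_+$ and $\kappa_-$ the functions obtained from $f_+$ and $f_-$.

### B.5 Any dimension

On $\mathbb R^d$, take
$$
k(x,y)=\kappa_-(x_1-y_1)\prod_{i=2}^d\kappa_+(x_i-y_i).
$$
Let $P$ and $Q$ have densities $p(x_1)\prod_{i\ge2}f_+(x_i)$ and $q(x_1)\prod_{i\ge2}f_+(x_i)$.

The kernel is bounded and stationary. Its spectral measure is a product of measures with full support, so it is characteristic. Both $\rho$ and $T$ are subadditive, so (4) follows from (7) and (12), applied one coordinate at a time. Finally,
$$
\Delta(x)=2(\kappa_-*f_-)(x_1)\prod_{i=2}^d(\kappa_+*f_+)(x_i).
$$
By (14) and (15), this equals $2^{1-d}$ on $\operatorname{supp}P$ and $-2^{1-d}$ on $\operatorname{supp}Q$. Hence $\zeta_X=\zeta_Y=0$ and $\mathrm{MMD}^2=2^{2-d}>0$. ∎

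## Appendix C. Proof of the classification (Theorem 4.1)

Let $\gamma=\rho^2/2$. Since $k(x,y)=\frac12k(x,x)+\frac12k(y,y)-\gamma(x-y)$,
$$
\Delta=\text{const}-\gamma*(P-Q). \tag{16}
$$
We use the following standard properties of the three families.

- $\gamma(h)=g(|h|)$ with $g$ smooth on $(0,\infty)$. The second derivatives of $\gamma$ are bounded outside every neighbourhood of the origin.
- If $a<2$, there is a $c>0$ with $g^{(j)}(r)=c\,\frac{d^j}{dr^j}r^a+o(r^{a-j})$ as $r\downarrow0$, for $j=0,1,2$.
- For the Matérn kernel with $a=2$, the second derivatives of $\gamma$ are $O(\log(1/|h|))$ near the origin, and its Laplacian is asymptotic to a positive multiple of $\log(1/|h|)$. In the other cases with $a\ge2$, $\gamma\in C^2$.
- If $d=1$ and $a<1$, then $\Lambda$ has a positive density, bounded below by a multiple of $|\omega|^{-1-a}$ for large $|\omega|$.

### C.1 Non-existence when $d\ge2$ or $a\ge1$

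We first note that the distributional second derivatives of $\gamma$ are locally finite measures, and that its Laplacian $U$ is bounded below near the origin.

If $a<2<a+d$, the pointwise second derivatives are $O(|h|^{a-2})$, which is locally integrable. The boundary terms on a sphere of radius $r$ are $O(r^{d+a-2})$, so there is no singular part. Moreover, $U(h)\sim c\,a(a+d-2)|h|^{a-2}>0$. If $d=a=1$, then $U$ is a positive multiple of $\delta_0$ plus a bounded function. The cases $a\ge2$ follow from the third property above.

Consequently, for every $r>0$ we can write $U=U_0+U_1$, where $U_0$ is a finite nonnegative measure supported in $\{|h|\le r\}$ and $U_1$ is a bounded function.

For real $u\in L^1\cap L^2$, we claim that
$$
\int|\omega|^2\,|\hat u|^2\,d\Lambda\le\int(U*u)\,u\,dx. \tag{17}
$$
For $u\in C_c^\infty$, equality follows from $\gamma(h)=\int(1-\cos\omega\cdot h)\,d\Lambda$ and Fubini's theorem. The right side is continuous in the $L^1\cap L^2$ norm, so approximation and Fatou's lemma give (17).

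Now suppose that densities $p,q$ form a degenerate alternative. Put $f=p-q$, $A=\{\Delta=c_P\}$ and $B=\{\Delta=c_Q\}$. We may assume that $p$ vanishes off $A$ and $q$ vanishes off $B$. For $x\in A$ and $y\in B$,
$$
\mathrm{MMD}^2=\Delta(x)-\Delta(y)\le\mathrm{MMD}\cdot\rho(x-y).
$$
Since $\rho(h)\to0$ as $h\to0$, the sets $A$ and $B$ are at positive distance. Choose $r$ smaller than this distance.

By (16), $\Delta\in W^{2,1}_{\rm loc}$, with Laplacian $-U*f$. The weak gradient of a function vanishes almost everywhere on each of its level sets (Gilbarg and Trudinger, 2001, Lemma 7.7). Applying this to $\Delta$ and then to its first derivatives gives
$$
U*f=0\qquad\text{almost everywhere on }A\cup B.
$$
On $A$ we have $U_0*q=0$, so $U_0*|f|=U_0*f=-U_1*f$ almost everywhere there. Similarly, $U_0*|f|=U_1*f$ almost everywhere on $B$. As $U_1*f$ is bounded,
$$
\int(U_0*|f|)\,|f|\,dx<\infty.
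$$

Let $f_n=f\,\mathbf 1\{|f|\le n\}$, which lies in $L^1\cap L^2$. The last bound permits dominated convergence, giving
$$
\int(U*f_n)f_n\,dx\longrightarrow\int(U*f)f\,dx=0.
$$
Also $\hat f_n\to\psi$ pointwise. By (17) and Fatou's lemma, $\int|\omega|^2|\psi|^2\,d\Lambda=0$. Then (2) gives $\mathrm{MMD}=0$, a contradiction.

### C.2 Existence when $d=1$ and $a<1$

Take the degenerate alternative of Proposition 2.2 with $A=[1,2]$ and $B=[-2,-1]$. We show that $P$ has a density. The argument for $Q$ is symmetric.

**There are no atoms.** Let $x\in\operatorname{supp}P$, and let $h\to0$ with $x+h\in A$. The function $\gamma$ is locally $a$-Hölder, is smooth away from zero, and satisfies $\gamma(h)\sim c|h|^a$. Thus $(\gamma(z+h)-\gamma(z))/\gamma(h)$ is bounded for bounded $z$. It equals one at $z=0$, and tends to zero for $z\ne0$ because $a<1$. By (16) and dominated convergence,
$$
0\le\frac{\Delta(x+h)-\Delta(x)}{\gamma(h)}\longrightarrow-P(\{x\}).
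$$
So $P(\{x\})=0$.

**There is a density in the interior.** Let $\chi\in C_c^\infty(1,2)$ be real. For small $h>0$, define
$$
U_h(z)=\frac{\gamma(z+h)+\gamma(z-h)-2\gamma(z)}{h^2}=\int\frac{2-2\cos\omega h}{h^2}\,e^{i\omega z}\,d\Lambda(\omega).
$$
Below, $C$ denotes constants independent of $h$.

Every $x\in\operatorname{supp}P\cap\operatorname{supp}\chi$ minimizes $\Delta$ over $A$, and $x\pm h\in A$. Hence $U_h*(P-Q)(x)=h^{-2}D_h\Delta(x)\le0$. Since $A$ and $B$ are separated, this gives $U_h*P(x)\le U_h*Q(x)\le C$, and so
$$
\iint U_h(x-y)\,\chi(x)^2\,dP(x)\,dP(y)\le C.
$$
We also have $z^2|U_h(z)|\le C$ for $|z|\le1$. For $|z|\le2h$ this follows from local boundedness of $\gamma$, and for $|z|>2h$ it follows from $g''(r)=O(r^{a-2})$.

Now use the identity $2\chi(x)\chi(y)=\chi(x)^2+\chi(y)^2-(\chi(x)-\chi(y))^2$ and the Lipschitz continuity of $\chi$. The two bounds above give
$$
\int\frac{2-2\cos\omega h}{h^2}\,\bigl|\widehat{\chi P}\bigr|^2\,d\Lambda=\iint U_h(x-y)\,\chi(x)\chi(y)\,dP(x)\,dP(y)\le C.
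$$
By Fatou's lemma, $\int\omega^2|\widehat{\chi P}|^2\,d\Lambda<\infty$. The density of $\omega^2\Lambda$ is bounded below for large $|\omega|$, so $\widehat{\chi P}\in L^2(\mathbb R)$. Hence $\chi P$ has a density. Since $\chi$ was arbitrary and the endpoints carry no mass, $P$ has a density. ∎

## Appendix D. Proof of one-sided degeneracy (Proposition 4.2)

Let $b_0$ be a nonzero, real, positive definite $C^\infty$ function supported in the unit ball. Let $u$ be an even $C^\infty$ probability density supported in the same ball, and fix a vector $v$ with $|v|=10$. Put $b_n=b_0*u^{*n}$, which is supported in the ball of radius $n+1$, and define
$$
\kappa(x)=\sum_{n\in\mathbb Z}b_{|n|}(x-nv).
$$
The sum is locally finite, so $\kappa$ is smooth. It is also even.

**The kernel is positive definite and characteristic.** Insert a factor $r^{|n|}$ in the sum, with $0<r<1$. Since $\hat u$ is real and $|\hat u|\le1$, the resulting function has Fourier transform
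$$
\hat b_0\sum_{n\in\mathbb Z}(r\hat u)^{|n|}e^{in\omega\cdot v}
=\hat b_0\,\frac{1-r^2\hat u^2}{|1-r\hat u\,e^{i\omega\cdot v}|^2}\ge\tfrac14\,\hat b_0\,(1-\hat u^2).
$$
Letting $r\uparrow1$ shows that $\kappa-\frac14(b_0-b_2)$ is positive definite. The transform $\hat b_0(1-\hat u^2)$ of $b_0-b_2$ is nonnegative and has full support, because $\hat b_0$ is analytic and $|\hat u|<1$ away from the origin. Hence $\kappa(x-y)$ is a characteristic kernel.

**Exactly one variance vanishes.** Let $P$ have density $u*u$, and let $Q$ have density $u(\cdot-v)$. Fix $x$ with $|x|\le2$.

The value $\mu_P(x)$ involves $\kappa$ only on the ball of radius $4$, where only the term $n=0$ is nonzero. Thus $\mu_P(x)=(b_0*u*u)(x)=b_2(x)$.

The value $\mu_Q(x)$ involves $\kappa$ only within distance $3$ of $-v$, where only the term $n=-1$ is nonzero. Thus $\mu_Q(x)=(b_1*u)(x)=b_2(x)$.

It follows that $\Delta=0$ on $\operatorname{supp}P$, so $\zeta_X=0$. Since $P\ne Q$ and the kernel is characteristic, $\mathrm{MMD}>0$. Corollary 3.3 then gives $\zeta_Y>0$. ∎
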